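# Asynchronous Projective Hedging for Global Optimization of Bounded Nonconvex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckstein, Watson, and Woodruff proved that asynchronous projective hedging converges for convex multistage stochastic programs that have compact scenario domains and satisfy a constraint qualification. We extend the method so that it needs neither convexity nor a constraint qualification. The extension applies to every feasible problem on a finite scenario tree whose scenario costs are lower semicontinuous with bounded domains, including problems with integer variables in any stage. It keeps the original bounds on delays, scenario selection, and parameters. Each activation of a scenario solves one convex quadratic program and, to global optimality, one single-scenario problem with a nonlinear price term. With suitable price functions, such as sums of Gaussians, the method's lower bounds converge to the globally optimal value and the plans it reports approach the set of global solutions. The analysis does not require Lagrange multipliers to exist. We also show that, without a constraint qualification, no deterministic method based on such subproblems can guarantee convergence to a single solution.

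## 1 Introduction

Asynchronous projective hedging (APH) is a scenario decomposition method that Eckstein, Watson, and Woodruff [10] developed as an alternative to the progressive hedging (PH) algorithm of Rockafellar and Wets [17]. For a stochastic program with $n$ scenarios, one iteration consists of the following steps:

1. For some of the scenarios, solve a perturbed single-scenario problem, possibly using outdated information.
2. Average the most recent primal and dual scenario results over the nodes of the scenario tree.
3. Move the primal-dual estimate toward a halfspace containing all primal-dual solutions.

The main result of [10], its Proposition 10, establishes convergence when delays are bounded and every scenario is processed at bounded intervals. It requires convex scenario costs, compact domains, and a constraint qualification. Convexity excludes integer variables, and the last section of [10] asks about the method's theory for nonconvex problems and whether it can be adapted to give lower bounds for them.

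This paper gives such an adaptation and shows that it solves the nonconvex problem globally. Our main result, Proposition 11, assumes a feasible problem whose scenario costs are lower semicontinuous with bounded domains. It imposes the same conditions on asynchronism and parameters as [10], and requires globally solved subproblems and a sufficiently rich family of price functions. Its principal conclusions are:

- The lower bounds converge to the globally optimal value.
- The reported plans approach the set of global solutions, and their costs converge to the optimal value.
- If the decisions before the last stage take only finitely many values, then with a finite-dimensional family of prices the reported plans are exactly optimal after finitely many iterations, and the bounds converge linearly.

The algorithm runs the APH coordination step in a Hilbert space of nonlinear prices. Two obstacles keep the existing theory from applying there. First, an optimal price need not exist, even for a problem with two scenarios and one variable. The halfspaces may then have no common point, so the usual Fejér monotonicity argument fails. Second, a single scenario solve does not evaluate the required proximal map, and we have no summable bound on the resulting errors. Propositions 7 and 9 overcome these obstacles.

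The same analysis applies to the unmodified APH method on convex problems. Proposition 12 recovers [10, Proposition 10] with a bounded solution set in place of compact domains. It also gives a subsequential guarantee without any constraint qualification, and a linear rate for polyhedral problems.

When multipliers do not exist, our guarantees for whole sequences concern the reported plans and bounds, not the internal iterates, and the plans may become nonanticipative only in the limit. Proposition 13 shows that convergence to the solution set cannot be improved to convergence to a point. We prove no rate for general nonconvex problems and report no computational experiments.

## 2 Related Work

APH derives from the projective splitting methods of Combettes and Eckstein [7] and Eckstein [8]. Their convergence theorems assume a primal-dual solution, as does Madariaga's recent version with summable errors [13]. The randomized asynchronous PH methods of Bareilles *et al.* [1] also address convex problems. Subtracting an error term when forming the halfspace, as we do below, is a device from the inexact proximal methods of Solodov and Svaiter [19]; see [12] for related work in projective splitting.

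The closest precedent for our treatment of missing multipliers is the work of Ryu, Liu, and Yin [18]. They show that Douglas-Rachford splitting yields approximately feasible and approximately optimal points under strong duality alone. That method iterates one nonexpansive map. APH has delays, varying penalties, and no prescribed bound on its steplength multiplier, and needs a different argument.

For mixed-integer problems, Gade *et al.* [11] extract lower bounds from PH. Boland *et al.* [4] combine PH with simplicial decomposition and prove convergence to the classical Lagrangian bound for two-stage mixed-integer linear programs; see also [9]. We borrow their pairing of a restricted quadratic program with a single scenario solve. Their method is synchronous, and its limiting bound can be strictly below the optimal value. This gap is traditionally closed by branching [5]. Progressive decoupling [16] gives local guarantees for nonconvex problems.

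The idea of closing the gap with nonlinear prices is not new. Cifuentes, Dey, and Xu [6] obtain exact decomposable duals for tree-structured problems with binary coupling variables. The generalized dual decomposition of Zhang and Jiang [22] achieves strong duality with parallel scenario subproblems for two-stage problems with mixed-integer variables in both stages. These are the closest works to our relaxation. Related liftings appear for continuous Markov random fields [2], and the representation of distributions by kernel means is standard [20]. Zhang and Sun [23] solve multistage mixed-integer nonlinear programs globally by another route, decomposing by stages and approximating value functions with nonlinear cuts.

Our contribution is the convergence theorem. To our knowledge, it is the first guarantee of global optimality for a hedging method, synchronous or asynchronous, on general lower semicontinuous multistage problems with bounded domains. It uses no branching, recourse assumption, Lipschitz constant, or exact penalty assumption.

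## 3 Notation and Problem Setup

Consider a finite scenario tree with stages $1..T$, where $T\ge2$, and scenarios $i\in1..n$ with probabilities $\pi_i>0$. A plan for one scenario is a vector $a=(a_1,\dots,a_T)$ with $a_t\in\mathbb R^{m_t}$, and we write $a_{[t]}=(a_1,\dots,a_t)$. Its cost in scenario $i$ is $h_i(a)\in\mathbb R\cup\{+\infty\}$, where $+\infty$ signifies a violated constraint. The problem is

$$
\begin{array}{ll}
\min & H(\xi)=\sum_{i=1}^n\pi_ih_i(\xi_i)\\
\text{ST} & \xi_{it}=\xi_{jt}\ \text{ whenever } t<T \text{ and } i,j \text{ share a stage-}t\text{ node}.
\end{array}\tag{1}
$$

Let $V^*$ be its optimal value and $X^*$ its solution set.

**Assumption 1** *Each $h_i$ is proper and lower semicontinuous with bounded domain, and $V^*<+\infty$.*

Under this assumption, the sets $\Xi_i=\operatorname{cl}\operatorname{dom}h_i$ and $X^*$ are nonempty and compact. For $t<T$, let $\Omega_t=\{a_{[t]}\mid a\in\bigcup_i\Xi_i\}$. Choose a real Hilbert space $\mathcal G_t$ and a continuous *feature map* $\Phi_t:\Omega_t\to\mathcal G_t$, and put

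$$
\mathcal G=\prod_{t<T}\mathcal G_t,\qquad \Phi(a)=\big(\Phi_t(a_{[t]})\big)_{t<T},\qquad B=\max\Big\{\|\Phi(a)\|\ \Big|\ a\in\bigcup_i\Xi_i\Big\}.
$$

We call the features *separating* if, for each $t$, distinct Borel probability measures $\mu$ on $\Omega_t$ have distinct means $\int\Phi_t\,d\mu$. Three choices are of interest:

- *Linear features*, $\Phi_t(a_{[t]})=a_t$, give the usual prices of PH. They are generally not separating.
- *Gaussian features* take $\Phi_t(b)=\exp(-\|\cdot-b\|^2)$ in the reproducing kernel Hilbert space of the Gaussian kernel. They are always separating, since the mean is the convolution of $\mu$ with a Gaussian and therefore determines the Fourier transform of $\mu$.
- When $\Omega_t$ is finite, *indicator features* map its elements to distinct unit coordinate vectors. They are separating and finite dimensional, and correspond to the vertex-based constraints of [6].

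Give $\mathcal Z=\mathcal G^n$ the inner product $\langle x,y\rangle=\sum_i\pi_i\langle x_i,y_i\rangle$. Let $\mathcal N$ be the closed subspace of all $z\in\mathcal Z$ with $z_{it}=z_{jt}$ whenever $i$ and $j$ share a stage-$t$ node. Projection onto $\mathcal N$ is probability-weighted averaging at each node. For $x,y\in\mathcal G$, define

$$
q_i(y)=\min_{a\in\Xi_i}\{h_i(a)+\langle y,\Phi(a)\rangle\},\qquad f_i(x)=\sup_{y\in\mathcal G}\{q_i(y)-\langle y,x\rangle\}.\tag{2}
$$

On $\mathcal Z$, define

$$
F(x)=\sum_i\pi_if_i(x_i),\quad q(y)=\sum_i\pi_iq_i(y_i),\quad F^*=\inf_{\mathcal N}F,\quad q^*=\sup_{\mathcal N^\perp}q.\tag{3}
$$

**Proposition 2** *Under Assumption 1, each $f_i$ is closed proper convex, its domain lies in the compact set $\operatorname{cl}\operatorname{conv}\Phi(\Xi_i)$, and $f_i(\Phi(a))\le h_i(a)$ for $a\in\Xi_i$. Furthermore,*

$$
q_i(y)=\inf_{x\in\mathcal G}\{f_i(x)+\langle y,x\rangle\},\tag{4}
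$$

*the infimum $F^*$ is attained, and $-\infty<q^*=F^*\le V^*$.*

**Proof.** The function $q_i$ is finite, concave, and $B$-Lipschitz. The Fenchel-Moreau theorem therefore shows that $f_i$ is closed proper convex and satisfies (4). The inequalities $f_i(\Phi(a))\le h_i(a)$ and $f_i\ge q_i(0)$ follow from (2).

The closed convex hull of the compact set $\Phi(\Xi_i)$ is compact. If $x$ lies outside it, some $y$ satisfies $\langle y,\Phi(a)-x\rangle\ge1$ for all $a\in\Xi_i$. Using large multiples of $y$ in (2) gives $f_i(x)=+\infty$. Thus $F$ has compact level sets.

If $\xi$ is feasible for (1) with finite cost, then $z=(\Phi(\xi_i))_i\in\mathcal N$ and $F(z)\le H(\xi)$. Hence $F^*\le V^*$, and $F^*$ is finite and attained.

Finally, consider $P(u)=\inf\{F(x)\mid\operatorname{proj}_{\mathcal N^\perp}x=u\}$ on $\mathcal N^\perp$. This function is proper and convex, and its level sets are compact because they are projections of those of $F$. For $w\in\mathcal N^\perp$ we have $q(w)=\inf_u\{P(u)+\langle w,u\rangle\}$, so $q^*=P^{**}(0)=P(0)=F^*$. □

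## 4 A General Asynchronous Method That Needs No Multipliers

In this section, $\mathcal G$ is any real Hilbert space, $\mathcal N$ is any closed subspace of $\mathcal Z=\mathcal G^n$, and the $f_i$ are any closed proper convex functions on $\mathcal G$. We define $q_i$ by (4) and retain (3). No compactness is assumed.

**Algorithm 1.** Start with $z^0\in\mathcal N$, $w^0\in\mathcal N^\perp$, arbitrary $x_i^{-1},y_i^{-1}\in\mathcal G$, and $c_i^{-1}=\varepsilon_i^{-1}=0$. For $k=0,1,\dots$:

1. Select $I_k\subseteq1..n$. For each $i\in I_k$, select $d=d(i,k)\in0..k$ and $\rho_{ik}>0$. Obtain $x_i^k\in\mathcal G$ and a real number $c_i^k\ge f_i(x_i^k)$, and set
$$
y_i^k=w_i^d+\rho_{ik}(x_i^k-z_i^d),\qquad \varepsilon_i^k=c_i^k+\langle y_i^k,x_i^k\rangle-q_i(y_i^k).\tag{5}
$$
   We require $\varepsilon_i^k$, which is nonnegative by (4), to be finite.
2. For $i\notin I_k$, keep the previous values of $x_i,y_i,c_i,\varepsilon_i$.
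3. Compute $u^k=\operatorname{proj}_{\mathcal N^\perp}x^k$, $v^k=\operatorname{proj}_{\mathcal N}y^k$, $\tau_k=\|u^k\|^2+\|v^k\|^2$, $c_k=\sum_i\pi_ic_i^k$, and $\varepsilon_k=\sum_i\pi_i\varepsilon_i^k$.
4. Select $\nu_k\in(0,2)$. Set $\theta_k=0$ if $\tau_k=0$, and otherwise
$$
\theta_k=\frac{\nu_k}{\tau_k}\max\{0,\ \langle z^k-x^k,w^k-y^k\rangle-\varepsilon_k\}.
$$
5. Set $z^{k+1}=z^k+\theta_kv^k$ and $w^{k+1}=w^k+\theta_ku^k$.

The coordination update differs from that of APH only in the term $\varepsilon_k$. The following are the four operating conditions of [10, Proposition 10].

**Assumption 3** *There are constants $\underline\nu,\bar\nu,\underline\rho,\bar\rho$ and integers $M\ge1$, $D\ge0$ such that:*

*A1. $0<\underline\nu\le\nu_k\le\bar\nu<2$ for all $k$.*

*A2. $0<\underline\rho\le\rho_{ik}\le\bar\rho$ whenever $i\in I_k$.*

*A3. Each $i$ belongs to at least one of any $M$ consecutive sets $I_k$.*

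*A4. $k-d(i,k)\le D$ whenever $i\in I_k$.*

Let $L=M+D$. We only consider iterations $k\ge L$, by which time every scenario has been processed. In the space $\mathcal P=\mathcal N\times\mathcal N^\perp$, write $p^k=(z^k,w^k)$ and $g^k=(v^k,u^k)$. Define

$$
s_k=\|p^{k+1}-p^k\|=\theta_k\|g^k\|,\qquad S_k=\sum_{l=k-L}^ks_l,\qquad r_k=\|p^k-(x^k,y^k)\|.
$$

Since $z^k\in\mathcal N$ and $w^k\in\mathcal N^\perp$, we have $\|g^k\|\le r_k$. We measure optimality by

$$
\omega_k=\|g^k\|+\max\{0,\ c_k-q(y^k)\}.
$$

Our condition on the errors limits how often they can be large while the iterates stay in one region.

**Assumption 4** *For all $R,\eta>0$ there is an integer $N(R,\eta)$ with the following property. If $J$ is a finite or infinite interval of integers $k\ge L$, and $\|p^k-p^l\|\le R$ for all $k,l\in J$, then at most $N(R,\eta)$ indices $k\in J$ have $\varepsilon_k>\eta(1+r_k)$.*

This condition holds whenever $\varepsilon_k\to0$, however slowly. Section 5 shows that it also holds with one scenario solve per activation.

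For $p=(z,w)\in\mathcal P$, define the affine function

$$
\varphi_k(p)=\langle z-x^k,w-y^k\rangle-\varepsilon_k=q(y^k)-c_k-\langle p,g^k\rangle,\tag{6}
$$

where the second equality uses (5) and $\langle z,w\rangle=0$. From (4) and $c_k\ge F(x^k)$,

$$
q(y^k)\le F(z)+\langle z,v^k\rangle,\qquad c_k\ge q(w)-\langle w,u^k\rangle.\tag{7}
$$

Consequently,

$$
\varphi_k(z,w)\le F(z)-q(w)\qquad\text{for all }(z,w)\in\mathcal P.\tag{8}
$$

We begin with inexact versions of two familiar projective splitting estimates.

**Proposition 5** *Suppose Assumption 3 holds, and let $\sigma=2/\bar\nu-1>0$. There is a constant $C_0>0$ such that, for all $k\ge L$ and $p\in\mathcal P$,*

$$
\|p^{k+1}-p\|^2\le\|p^k-p\|^2+2\theta_k\varphi_k(p)-\sigma s_k^2,\tag{9}
$$

$$
r_k^2\le C_0(\varepsilon_k+S_k^2).\tag{10}
$$

**Proof.** Step 4 gives $\theta_k\varphi_k(p^k)=s_k^2/\nu_k$, and (6) gives $\langle g^k,p^k-p\rangle=\varphi_k(p)-\varphi_k(p^k)$. Expanding $\|p^k+\theta_kg^k-p\|^2$ proves (9).

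For (10), let $\rho_i$ and $d_i$ be the penalty and data index used in the latest activation of scenario $i$. Then $k-L\le d_i\le k$, and

$$
w_i^k-y_i^k=\rho_i(z_i^k-x_i^k)+e_i,\qquad e_i=(w_i^k-w_i^{d_i})-\rho_i(z_i^k-z_i^{d_i}).
$$

Writing $p_i^l=(z_i^l,w_i^l)$, we have $\|e_i\|\le(1+\bar\rho)\sum_{l=k-L}^{k-1}\|p_i^{l+1}-p_i^l\|$. Minkowski's inequality gives $\|e\|\le(1+\bar\rho)S_k$. With $b=\|z^k-x^k\|\le r_k$, it follows that

$$
r_k\le(1+\bar\rho)(b+S_k),\qquad \underline\rho\,b^2\le\varphi_k(p^k)+\varepsilon_k+(1+\bar\rho)r_kS_k.
$$

If $g^k\ne0$, step 4 gives $\varphi_k(p^k)\le s_k\|g^k\|/\nu_k\le r_kS_k/\underline\nu$. If $g^k=0$, then $z^k-x^k\in\mathcal N$ and $w^k-y^k\in\mathcal N^\perp$, so $\varphi_k(p^k)=-\varepsilon_k\le0$ and the same bound holds. Thus $r_k^2\le C(\varepsilon_k+r_kS_k+S_k^2)$ for a constant $C$. The inequality $Cr_kS_k\le\frac12r_k^2+\frac12C^2S_k^2$ now gives (10). □

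**Proposition 6** *Suppose Assumptions 3 and 4 hold.*

1. *For each $\delta>0$ there are $\ell\in(0,1]$ and an integer $N$ such that every interval $a..b$ with $a\ge L$ and $\sum_{k=a}^{b-1}s_k\le\ell$ contains at most $N$ indices with $r_k>\delta$.*
2. *If $\{p^k\}$ is bounded and $s_k\to0$, then $r_k\to0$ and $\omega_k\to0$.*

**Proof.** Choose $\eta>0$ and $\ell\in(0,1]$ with $C_0(\eta(1+\delta)+\ell^2)<\delta^2$. On an interval as in the first claim, the iterates have diameter at most 1. Discard its first $L$ indices, its last index, and the at most $N(1,\eta)$ exceptional indices of Assumption 4. Every remaining index has $S_k\le\ell$, so (10) gives $r_k^2\le C_0(\eta(1+r_k)+\ell^2)$. Since $(\eta(1+r)+\ell^2)/r^2$ decreases in $r>0$, this forces $r_k\le\delta$. We may therefore take $N=L+1+N(1,\eta)$.

For the second claim, Assumption 4 with $J=\{L,L+1,\dots\}$ gives $\varepsilon_k/(1+r_k)\to0$. Since $S_k\to0$, inequality (10) gives $r_k^2/(1+r_k)\to0$. Hence $r_k$, $\varepsilon_k$, and $g^k$ tend to zero. By (6),

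$$
|c_k-q(y^k)|\le r_k^2+\varepsilon_k+\|p^k\|\|g^k\|\to0.\qquad\square
$$

The next result is the central step of the analysis. In place of a primal-dual solution, it uses a reference point that mixes a rough approximate solution, with small weight $\alpha$, and a much more accurate one. Along each stretch of fixed path length, the squared distance to this point decreases by order $\alpha$, while the unfavorable steps contribute only order $\alpha^2$.

**Proposition 7** *Suppose Assumptions 3 and 4 hold and $F^*=q^*$ is finite. Then $\liminf_{k\to\infty}\omega_k=0$, whether or not either optimal value is attained.*

**Proof.** Suppose instead that $\omega_k\ge3\delta>0$ for all $k\ge k_0$, where $k_0\ge L$. Choose $p'=(z',w')\in\mathcal P$ with $F(z')-q(w')\le1$, and set $\delta'=\delta/(1+\|p'\|)$. Call an index $k\ge k_0$ *small* if $\|g^k\|\le\delta'$, and *large* otherwise.

A small index has $c_k-q(y^k)\ge2\delta$, and hence $\varphi_k(p')\le-\delta$ by (6). A large index has $r_k>\delta'$. Let $\ell$ and $N$ be given by Proposition 6(1) for the threshold $\delta'$. Put $A=(1+4/\delta')^2/(4\sigma)$, and fix $\alpha\in(0,1)$ with $NA\alpha\le\ell/2$.

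Next choose $p''=(z'',w'')\in\mathcal P$ with $F(z'')-q(w'')\le\alpha\min\{1,\delta/2\}$, and let $p=\alpha p'+(1-\alpha)p''$. Since $\varphi_k$ is affine, (8) gives

$$
\varphi_k(p)\le-\alpha\delta/2\quad(k\text{ small}),\qquad \varphi_k(p)\le2\alpha\quad(k\text{ large}).
$$

Write $E_k=\|p^k-p\|^2$. A small index has $s_k\le\theta_k\delta$, so (9) gives

$$
E_{k+1}\le E_k-\alpha s_k.\tag{11}
$$

A large index has $\theta_k\le s_k/\delta'$, so

$$
E_{k+1}\le E_k-\alpha s_k+\big[\alpha(1+4/\delta')s_k-\sigma s_k^2\big]\le E_k-\alpha s_k+A\alpha^2.\tag{12}
$$

Suppose $\sum_ks_k=\infty$. Partition the indices $k\ge k_0$ into consecutive intervals $a..b$, ending each at the first $b$ for which $\sum_{k=a}^bs_k\ge\ell$. Each interval contains at most $N$ large indices. Summing (11) and (12) over it gives

$$
E_{b+1}\le E_a-\alpha\ell+NA\alpha^2\le E_a-\alpha\ell/2.
$$

There are infinitely many intervals, which contradicts $E_k\ge0$.

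Therefore $\sum_ks_k<\infty$, so $\{p^k\}$ is bounded and $s_k\to0$. Proposition 6(2) then gives $\omega_k\to0$, contrary to the initial supposition. □

When the set $\mathcal P^*=\{(z,w)\in\mathcal P\mid F(z)=q(w)\}$ of primal-dual solutions is nonempty, standard arguments give more. Below, *linear* convergence means that the error is bounded by a geometric sequence tending to zero.

**Proposition 8** *Suppose Assumptions 3 and 4 hold and $\mathcal P^*\ne\emptyset$. Then $r_k\to0$, $\omega_k\to0$, and $\{p^k\}$ converges weakly to some $p^\infty\in\mathcal P^*$. If, in addition, $\mathcal G$ is finite dimensional, $F$ is polyhedral, and $\varepsilon_k=0$ for all large $k$, then $\|p^k-p^\infty\|$ and $r_k$ converge linearly to zero.*

**Proof.** By (8) and (9), every $p\in\mathcal P^*$ satisfies

$$
\|p^{k+1}-p\|^2\le\|p^k-p\|^2-\sigma s_k^2.\tag{13}
$$

Hence $\{p^k\}$ is bounded and $s_k\to0$, so $r_k\to0$ and $\omega_k\to0$. Applying (7) at a point of $\mathcal P^*$ gives

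$$
F(x^k)\le c_k\le q(y^k)+\omega_k\le F^*+o(1),\qquad q(y^k)\ge c_k-\omega_k\ge F^*-o(1).
$$

The functions $F$ and $-q$ are weakly lower semicontinuous and $r_k\to0$, so every weak sequential cluster point of $\{p^k\}$ lies in $\mathcal P^*$. A sequence that is Fejér monotone with respect to a set containing all its weak sequential cluster points converges weakly to a point of that set [3, Theorem 5.5]. This proves the first assertion.

Under the additional hypotheses, the graph of

$$
Q(v,u)=\{(x,y)\mid -y\in\partial F(x),\ \operatorname{proj}_{\mathcal N}y=v,\ \operatorname{proj}_{\mathcal N^\perp}x=u\}
$$

is a finite union of polyhedra, and $Q(0)=\mathcal P^*$. For such a map, Robinson's theorem [14] provides $\kappa$ such that, for all $g$ near zero, every point of $Q(g)$ is within $\kappa\|g\|$ of $Q(0)$.

When $\varepsilon_k=0$, we have $(x^k,y^k)\in Q(g^k)$. Thus $\Delta_k=\operatorname{dist}(p^k,\mathcal P^*)$ satisfies, for large $k$,

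$$
\Delta_{k+1}^2\le\Delta_k^2\le(1+\kappa)^2r_k^2\le(1+\kappa)^2C_0S_k^2.
$$

Summing (13) from $k-L$ to $k$, with $p$ the point of $\mathcal P^*$ nearest $p^{k-L}$, also gives

$$
\Delta_{k+1}^2+\frac{\sigma}{L+1}S_k^2\le\Delta_{k-L}^2.
$$

Together these inequalities show that $\Delta_k$ contracts by a fixed factor every $L+1$ iterations. Hence $S_k$ and $r_k$ also converge linearly. Finally, (13) implies $\|p^k-p^\infty\|\le2\Delta_k$. □

## 5 Deriving an Algorithm for Nonconvex Stochastic Programs

We return to the setting of Section 3 and suppose throughout this section that Assumptions 1 and 3 hold. The functions $f_i$ are not explicitly available, so each scenario maintains a finite set of plans.

**Algorithm 2.** Initialize $A_i$ to contain one minimizer of $h_i$. Run Algorithm 1, carrying out step 1 for each $i\in I_k$ as follows, with $d=d(i,k)$:

1. Find a probability vector $\mu_i^k$ on $A_i$ that minimizes the convex quadratic function
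$$
\sum_{a\in A_i}\mu(a)h_i(a)+\langle w_i^d,x(\mu)\rangle+\frac{\rho_{ik}}2\|x(\mu)-z_i^d\|^2,\qquad x(\mu)=\sum_{a\in A_i}\mu(a)\Phi(a).
$$
2. Set $x_i^k=x(\mu_i^k)$ and $c_i^k=\sum_a\mu_i^k(a)h_i(a)$, and compute $y_i^k$ from (5).
3. Find a global minimizer $a_i^k$ of $h_i(a)+\langle y_i^k,\Phi(a)\rangle$, and add it to $A_i$. The minimum value is $q_i(y_i^k)$, which determines $\varepsilon_i^k$.

Let $A_i^k$ denote $A_i$ at the end of iteration $k$, and let $\mu_i^k=\mu_i^{k-1}$ for $i\notin I_k$. Proposition 2 and convexity give $c_i^k\ge f_i(x_i^k)$, as Algorithm 1 requires.

If the starting vectors are zero, the stage-$t$ component of every iterate is a finite linear combination of stage-$t$ features of stored plans. Only inner products of features are then needed. With Gaussian features, the price term in step 3 is a finite sum of Gaussians. The number of terms, like the storage, may grow during the run.

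**Proposition 9** *Algorithm 2 satisfies Assumption 4. If $\Omega_{T-1}$ is finite, then $\varepsilon_k=0$ for all large $k$.*

**Proof.** At an activation $j$ of scenario $i$, the optimality condition of the quadratic program is

$$
c_i^j+\langle y_i^j,x_i^j\rangle=\min_{a\in A_i}\{h_i(a)+\langle y_i^j,\Phi(a)\rangle\},
$$

with $A_i$ taken before the new plan is added. Let $l<j$ be an earlier activation. Then $a_i^l\in A_i$, and its optimality at iteration $l$ gives $h_i(a_i^l)-h_i(a_i^j)\le\langle y_i^l,\Phi(a_i^j)-\Phi(a_i^l)\rangle$. Therefore

$$
\varepsilon_i^j\le\langle y_i^j-y_i^l,\ \Phi(a_i^l)-\Phi(a_i^j)\rangle.\tag{14}
$$

If $\Omega_{T-1}$ is finite, all but finitely many activations repeat an earlier feature vector of the same scenario. This proves the second assertion.

For the first, take $R$, $\eta$, and $J$ as in Assumption 4, and let $k_1=\min J$. Call an activation at iteration $j\in J$ *internal* if $j\ge k_1+D$, so that its data index lies in $J$. For any $d,k\in J$ we have $\|z^d\|\le R+\|z^k\|\le R+B+r_k$. With $\underline\pi=\min_i\pi_i$, any two internal activations $j,l$ of scenario $i$ thus satisfy

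$$
\|y_i^j-y_i^l\|\le\frac R{\sqrt{\underline\pi}}+2\bar\rho\Big(B+\frac{R+B+r_k}{\sqrt{\underline\pi}}\Big)\le C_1(1+r_k)\qquad\text{for all }k\in J,\tag{15}
$$

where $C_1>0$ does not depend on $J$.

Partition the compact set $\Phi(\bigcup_i\Xi_i)$ into finitely many pieces, say $K$, each of diameter at most $\eta/C_1$. Call an internal activation of scenario $i$ *new* if no earlier internal activation of that scenario produced a plan whose feature vector lies in the same piece. There are at most $nK$ new activations. By A3, each remains the latest activation of its scenario for at most $M$ iterations.

For $k\in J$ with $k\ge k_1+L$, the latest activation of every scenario is internal. If none of these is new, (14) and (15) give $\varepsilon_k\le\eta(1+r_k)$. We may therefore take $N(R,\eta)=L+nKM$. □

We now specify what the algorithm reports at iteration $k\ge L$. Its lower bound is

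$$
\beta_k=\max_{L\le j\le k}\{q(y^j)-B\|v^j\|\}.
$$

To construct a plan, number the scenarios in depth-first order, so that those passing through any node are consecutive. For $i<n$, let $t(i)\in1..(T-1)$ be the last stage at which scenarios $i$ and $i+1$ share a node. The constraints of (1) then hold exactly when

$$
\Gamma(\xi)=\sum_{i=1}^{n-1}\big\|(\xi_i)_{[t(i)]}-(\xi_{i+1})_{[t(i)]}\big\|
$$

is zero. For each integer $\lambda\in1..k$, let

$$
\xi^{k,\lambda}\in\operatorname{Arg\,min}\{H(\xi)+\lambda\Gamma(\xi)\mid\xi\in A_1^k\times\dots\times A_n^k\}.\tag{16}
$$

This is a shortest path problem with $n$ layers of at most $k+2$ nodes each. The reported plan $\hat\xi^k$ is one of these $k$ candidates that minimizes $\Gamma(\xi)+\max\{0,H(\xi)-\beta_k\}$. These calculations need no further scenario solves and do not affect the iteration, so they may be performed only when a report is wanted.

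**Proposition 10** *Suppose the features are separating, and that $u^k\to0$ and $c_k\to F^*$ along an infinite set $\mathcal K$ of iterations. Then, for every integer $\lambda\ge1$,*

$$
\limsup_{k\to\infty}\{H(\xi^{k,\lambda})+\lambda\Gamma(\xi^{k,\lambda})\}\le F^*,
$$

*where $k$ runs through all iterations.*

**Proof.** Fix $i<n$ and let $t=t(i)$. Consider the laws of $a_{[t]}$ under $\mu_i^k$ and $\mu_{i+1}^k$. Let $W_i^k$ be their 1-Wasserstein distance, that is, the least expected distance under a coupling of the two laws. Since $x^k-u^k\in\mathcal N$, their feature means differ by

$$
x_{it}^k-x_{i+1,t}^k=u_{it}^k-u_{i+1,t}^k,
$$

which tends to zero along $\mathcal K$.

The probability measures on the compact set $\Omega_t$ are compact under weak convergence, and the Wasserstein distance metrizes this convergence [21, Chapter 6]. Along any subsequence of $\mathcal K$ on which both laws converge, the two limits give equal integrals to $\langle y,\Phi_t(\cdot)\rangle$ for every $y\in\mathcal G_t$. The limits therefore have the same feature mean, and coincide because the features are separating. It follows that $W_i^k\to0$ along $\mathcal K$.

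We now apply the standard gluing construction to optimal couplings of these finitely supported laws. Draw $\xi_1$ from $\mu_1^k$. Having drawn $\xi_i$, draw a truncated plan $b$ from the $i$th coupling, conditional on its first coordinate being $(\xi_i)_{[t(i)]}$. Then draw $\xi_{i+1}$ from $\mu_{i+1}^k$, conditional on $(\xi_{i+1})_{[t(i)]}=b$. By induction, each $\xi_i$ has law $\mu_i^k$ and each adjacent pair of truncations follows the chosen coupling. Hence

$$
\mathbb E[H(\xi)+\lambda\Gamma(\xi)]=c_k+\lambda\sum_{i<n}W_i^k.
$$

The right side bounds the minimum in (16) and tends to $F^*$ along $\mathcal K$. That minimum is nonincreasing in $k$ because the sets $A_i^k$ grow, which proves the claim. □

We can now state the main result.

**Proposition 11** *Suppose problem (1) satisfies Assumption 1, and Algorithm 2 is run with continuous features under Assumption 3.*

1. *The bounds $\beta_k$ are nondecreasing and converge to $F^*\le V^*$.*
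2. *If the features are separating, as Gaussian features always are, then*
$$
\beta_k\to V^*,\qquad H(\hat\xi^k)\to V^*,\qquad\operatorname{dist}(\hat\xi^k,X^*)\to0.
$$
3. *If $q$ attains its supremum over $\mathcal N^\perp$, then $u^k\to0$, $v^k\to0$, and $\{z^k\}$ and $\{x^k\}$ converge in norm to a common minimizer of $F$ over $\mathcal N$.*
4. *If $\Omega_{T-1}$ is finite, the features are separating, and $\mathcal G$ is finite dimensional, then $\hat\xi^k\in X^*$ for all large $k$, and $\beta_k$ converges linearly to $V^*$.*

**Proof.** Let $z^*$ minimize $F$ over $\mathcal N$. Proposition 2 gives $\|z^*\|\le B$, so (7) yields

$$
q(y^k)\le F^*+B\|v^k\|.\tag{17}
$$

Thus $\beta_k\le F^*$. By Propositions 2, 7, and 9, $\omega_k\to0$ along some infinite set $\mathcal K$. Along $\mathcal K$, the second inequality in (7) gives $\liminf c_k\ge q(w)$ for every $w\in\mathcal N^\perp$, and hence $\liminf c_k\ge F^*$. On the other hand, (17) gives $c_k\le F^*+(1+B)\omega_k$. So $c_k\to F^*$ along $\mathcal K$. Since $\beta_k\ge c_k-(1+B)\omega_k$ and $\{\beta_k\}$ is nondecreasing, the first claim follows.

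For the second claim, let $\underline H=\sum_i\pi_i\min h_i$. Proposition 10 and the first claim show that, for each fixed $\lambda$,

$$
\max\{0,H(\xi^{k,\lambda})-\beta_k\}\to0,\qquad\limsup_{k\to\infty}\Gamma(\xi^{k,\lambda})\le\frac{F^*-\underline H}{\lambda}.
$$

Since $\lambda$ is arbitrary, the choice of $\hat\xi^k$ implies that $\Gamma(\hat\xi^k)\to0$ and $\limsup H(\hat\xi^k)\le F^*$. By lower semicontinuity, every cluster point of the bounded sequence $\{\hat\xi^k\}$ is feasible for (1) and has cost at most $F^*\le V^*$. Therefore $F^*=V^*$, and every cluster point lies in $X^*$. Boundedness and lower semicontinuity then give $\operatorname{dist}(\hat\xi^k,X^*)\to0$ and $H(\hat\xi^k)\to V^*$.

Under the hypothesis of the third claim, $\mathcal P^*\neq\emptyset$ and Proposition 8 applies. The sequence $\{x^k\}_{k\ge L}$ converges weakly and lies in a compact set, so it converges in norm. The rest follows from $r_k\to0$.

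For the fourth claim, note that each stored plan minimizes $h_i$ over the last-stage variables when its other components are fixed. Thus $H$ and $\Gamma$ take only finitely many values on all the sets $A_1^k\times\dots\times A_n^k$ together. By the second claim, $H(\hat\xi^k)=V^*$ and $\Gamma(\hat\xi^k)=0$ for all large $k$.

Moreover, each $q_i$ is now a minimum of finitely many affine functions, so $F$ is polyhedral and $\mathcal P^*\neq\emptyset$ by linear programming duality. Propositions 8 and 9 show that $y^k$ converges linearly to a dual solution $w^\infty$, and that $v^k$ converges linearly to zero. Since $q$ is $B$-Lipschitz,

$$
0\le V^*-\beta_k\le B\|y^k-w^\infty\|+B\|v^k\|,
$$

which completes the proof. □

With linear features, step 3 of Algorithm 2 adds only a linear term to the scenario cost. The first claim then gives asynchronous convergence to the classical Lagrangian bound.

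Two examples clarify the hypotheses. In both, there are two stages and two equally likely scenarios, and the last-stage variables are fixed. Take $h_1=\chi$ and $h_2=-\chi$ on a compact first-stage set $\Omega_1$, with $\chi$ continuous, so that $V^*=0$.

First, separation cannot be omitted from the second claim. If distinct measures $\mu,\mu'$ have the same feature mean, choose $\chi$ with $\int\chi\,d(\mu-\mu')<0$. Every $w=(y,-y)\in\mathcal N^\perp$ then has $q(w)\le\frac12\int\chi\,d(\mu-\mu')$, so $F^*<V^*$.

Second, a theory that assumes multipliers would not suffice. Take $\Omega_1=[-1,1]$, $\chi(a)=|a|$, and Gaussian features. The equality $q(y,-y)=0$ would force $|a|+\langle y,\Phi_1(a)\rangle$ to be constant on $[-1,1]$. This is impossible because Gaussian price functions are smooth. Thus no dual solution exists, although the second claim applies.

## 6 Consequences for the Original Method

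The APH method [10, Algorithm 2] uses $\mathcal G_t=\mathbb R^{m_t}$ and computes, for $i\in I_k$ and $d=d(i,k)$,

$$
\xi_i^k=(x_i^k,x_{iT}^k)\in\operatorname*{Arg\,min}_{x,b}\Big\{h_i(x,b)+\langle w_i^d,x\rangle+\frac{\rho_{ik}}2\|x-z_i^d\|^2\Big\},\tag{18}
$$

where $b$ denotes the last-stage variables. It otherwise follows Algorithm 1 without the error term. Let $\xi_i^k=\xi_i^{k-1}$ for $i\notin I_k$. In this section we put $f_i(x)=\inf_bh_i(x,b)$ and define $q_i$ by (4). We do not impose Assumption 1.

**Proposition 12** *Suppose the $h_i$ are closed proper convex, $V^*$ is finite, $X^*$ is nonempty and bounded, and APH is run under Assumption 3. Then its subproblems have solutions, and the following hold.*

1. *The quantity $\omega_k=\sqrt{\tau_k}+\max\{0,-\langle x^k,y^k\rangle\}$ has limit inferior zero. Along every subsequence on which it tends to zero, $H(\xi^k)\to V^*$ and $\operatorname{dist}(\xi^k,X^*)\to0$.*
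2. *If $q$ attains its supremum over $\mathcal N^\perp$, then $\omega_k\to0$, and $\{z^k\}$ and $\{x^k\}$ have a common limit. Appending any cluster point of $\{x_{iT}^k\}$ to its $i$th component, for each $i$, gives a solution of (1).*
3. *If the $h_i$ are polyhedral, the second claim applies and $z^k,x^k,w^k,y^k$ converge linearly.*

**Proof.** Let $\Lambda\xi=\operatorname{proj}_{\mathcal N^\perp}\big(((\xi_i)_{[T-1]})_i\big)$. The closed convex function $\max\{H(\xi)-V^*,\|\Lambda\xi\|\}$ has zero level set $X^*$. If one nonempty level set of a closed proper convex function on a Euclidean space is bounded, all are [15, Corollary 8.7.1]. Hence every set

$$
\{\xi\mid H(\xi)\le C,\ \|\Lambda\xi\|\le C\}\tag{19}
$$

is compact.

Fixing all scenarios but $i$ at a solution shows that each set $\{(x,b)\mid h_i(x,b)\le C,\ \|x\|\le C\}$ is compact. Thus $f_i$ is closed proper convex, its defining infimum is attained when finite, and (18) is solvable. The optimality condition $-y_i^k\in\partial f_i(x_i^k)$ shows that APH is Algorithm 1 with $c_i^k=h_i(\xi_i^k)$ and $\varepsilon_i^k=0$. In particular, Assumption 4 holds and $c_k-q(y^k)=-\langle x^k,y^k\rangle$.

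Compactness of (19) also shows that $P(u)=\inf\{H(\xi)\mid\Lambda\xi=u\}$ is closed proper convex. As in Proposition 2, we get $q^*=P(0)=F^*=V^*$, so Proposition 7 gives $\liminf\omega_k=0$. On a subsequence with $\omega_k\to0$, we have $\Lambda\xi^k=u^k\to0$, and (7) gives $H(\xi^k)\le V^*+o(1)$. By (19) the subsequence is bounded, and lower semicontinuity proves the first claim.

The convergence assertions of the second claim follow from Proposition 8. Let $z^\infty$ be the common limit. Since $\{\xi^k\}$ is bounded, each cluster point of $\{x_{iT}^k\}$ extends to a cluster point of $\{\xi^k\}$, which is optimal. It therefore minimizes $h_i(z_i^\infty,\cdot)$, and any choice of such minimizers completes $z^\infty$ to a solution.

If the $h_i$ are polyhedral, so is $F$. Linear programming duality supplies a dual solution, and Proposition 8 gives the third claim. □

Under the hypotheses of [10, Proposition 10], $X^*$ is nonempty and bounded, and either $F$ is polyhedral or $\mathcal N$ meets $\operatorname{ri}\operatorname{dom}F$. Here we read the point in [10, Assumption 4(2)] as nonanticipative, which the proof in that paper requires. Either condition yields a dual solution by Fenchel's duality theorem [15, Theorem 31.1]. Proposition 12(2) therefore contains the main result of [10].

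## 7 The Limits of Convergence without a Constraint Qualification

One may ask whether some other algorithm could guarantee convergence to a single solution under Assumption 1. The answer is negative, even for convex problems.

For two-stage problems, define a *scenario method* to be a deterministic procedure that, at each step, makes finitely many queries and then outputs a first-stage vector. A query names a scenario $i$ and a locally Lipschitz function $\psi$ of the first-stage variables. Its answer is the lexicographically least minimizer of $h_i+\psi$, together with the minimum value. The method has no other access to the costs. With deterministic parameter choices and this rule for breaking ties, APH is a scenario method, and so is Algorithm 2 with linear or Gaussian features.

**Proposition 13** *For every scenario method, there is a feasible convex problem on which its outputs do not converge to the first-stage part of an optimal solution. The problem may be chosen to have two stages, two scenarios, two first-stage variables, and costs that are continuous on compact domains.*

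The proof appears in Appendix A. In particular, the conclusion of [10, Proposition 10] becomes false if its constraint qualification is simply deleted.

## 8 Possible Further Work

Algorithm 2 keeps every plan it generates, and its price functions become more complicated as it runs. Rules for compressing both would be important in practice, as would a treatment of scenario problems solved only to a tolerance. Rates of convergence for continuous nonconvex problems also deserve study. Finally, we have not determined whether the entire internal sequence $\{z^k\}$ approaches the minimizers of $F$ over $\mathcal N$ when there is no multiplier.

## References

[1] G. Bareilles, Y. Laguel, D. Grishchenko, F. Iutzeler, and J. Malick. Randomized progressive hedging methods for multi-stage stochastic programming. *Ann. Oper. Res.*, 295:535–560, 2020.

[2] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers. Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. *SIAM J. Imaging Sci.*, 15(3), 2022.

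[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[4] N. Boland, J. Christiansen, B. Dandurand, A. Eberhard, J. Linderoth, J. Luedtke, and F. Oliveira. Combining progressive hedging with a Frank-Wolfe method to compute Lagrangian dual bounds in stochastic mixed-integer programming. *SIAM J. Optim.*, 28:1312–1336, 2018.

[5] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Oper. Res. Lett.*, 24:37–45, 1999.

[6] D. Cifuentes, S. S. Dey, and J. Xu. Lagrangian dual for integer optimization with zero duality gap that admits decomposition. Preprint 2411.12085, arXiv. Conference version in IPCO 2025.

[7] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 168:645–672, 2018.

[8] J. Eckstein. A simplified form of block-iterative operator splitting and an asynchronous algorithm resembling the multi-block alternating direction method of multipliers. *J. Optim. Theory Appl.*, 173:155–182, 2017.

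[9] J. Eckstein. Using subproblem objective gaps in inexact augmented Lagrangian and ADMM algorithms, with applications to stochastic mixed integer programming. Preprint 2607.24535, arXiv, 2026.

[10] J. Eckstein, J.-P. Watson, and D. L. Woodruff. Projective hedging algorithms for distributed optimization under uncertainty. Preprint, Optimization Online, April 11, 2022. Revised version in *Oper. Res.*, doi:10.1287/opre.2022.0228. Statement numbers refer to the preprint.

[11] D. Gade, G. Hackebeil, S. M. Ryan, J.-P. Watson, R. J.-B. Wets, and D. L. Woodruff. Obtaining lower bounds from the progressive hedging algorithm for stochastic mixed-integer programs. *Math. Program.*, 157:47–67, 2016.

[12] M. P. Machado and M. R. Sicre. A projective splitting method for monotone inclusions: Iteration-complexity and application to composite optimization. *J. Optim. Theory Appl.*, 198, 2023.

[13] J. I. Madariaga. Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions. Preprint 2612.12008, arXiv, 2026.

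[14] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.*, 14:206–214, 1981.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] R. T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued Var. Anal.*, 27:863–893, 2019.

[17] R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 16:119–147, 1991.

[18] E. K. Ryu, Y. Liu, and W. Yin. Douglas-Rachford splitting and ADMM for pathological convex optimization. *Comput. Optim. Appl.*, 74:747–778, 2019.

[19] M. V. Solodov and B. F. Svaiter. A unified framework for some inexact proximal point algorithms. *Numer. Funct. Anal. Optim.*, 22:1013–1035, 2001.

[20] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *J. Mach. Learn. Res.*, 11:1517–1561, 2010.

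[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[22] P. Zhang and R. Jiang. Generalized dual decomposition. Preprint 2605.14273, arXiv, 2026.

[23] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.*, 196:935–985, 2022.

## A Proof of Proposition 13

**Proof.** Suppose that some scenario method succeeds on every problem of the stated kind. Take equal probabilities, fix the last-stage variables at zero, and write the first-stage vector as $(a,b)$. Let $h_1$ be zero on $[-1,1]\times\{0\}$ and $+\infty$ elsewhere. For a continuous convex function $\chi$ on $U=[-1,1]\times[0,1]$, let

$$
h_2(a,b)=\chi(a,b)-\sqrt b\quad\text{on }U,
$$

with $h_2=+\infty$ elsewhere. Each such $\chi$ defines a problem of the stated kind.

For $j\ge0$, let $e_j(a)=4^{-j}\big((-1)^ja-2\big)$. On $[-1,1]$ we have $0<e_{j+1}-e_j\le3\cdot4^{-j}$. We inductively choose numbers $0=K_0\le K_1\le\cdots$ and steps $k_0<k_1<\cdots$, and define

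$$
\chi_j(a,b)=\max_{0\le l\le j}\{e_l(a)-K_lb\}.
$$

Suppose $\chi_j$ has been defined. Since $\chi_j(a,0)=e_j(a)$, its problem has the unique first-stage solution $((-1)^{j+1},0)$. Choose $k_j$, larger than all previously chosen steps, at which the method's output on this problem is within $1/2$ of that solution.

Every answer for scenario 2 has $b>0$. Indeed, $\chi_j+\psi$ is Lipschitz on $U$, so slightly increasing $b$ from zero strictly decreases $\chi_j+\psi-\sqrt b$. Only finitely many answers occur through step $k_j$. We may therefore choose $K_{j+1}\ge K_j$ so large that $\chi_{j+1}=\chi_j$ at all of these answers for scenario 2.

Raising a function without changing its value at its lexicographically least minimizer preserves both that minimizer and the minimum value. By induction on the queries, the runs on $\chi_j$ and $\chi_{j+1}$ therefore agree through step $k_j$.

Since $K_{j+1}\ge K_j$, we have $0\le\chi_{j+1}-\chi_j\le3\cdot4^{-j}$ on $U$. Hence $\chi_j$ increases uniformly to a continuous convex function $\chi_\infty$. For each $j$, the answers through step $k_j$ recur in every later run, so $\chi_\infty=\chi_j$ at those for scenario 2. The run on $\chi_\infty$ thus agrees with the run on $\chi_j$ through step $k_j$.

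Its output at step $k_j$ is consequently within $1/2$ of $((-1)^{j+1},0)$ for every $j$. These outputs do not converge, which is a contradiction. □
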